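# A Distributed Nesterov-like Gradient Algorithm with the Optimal Rate for Every Curvature Spectrum

Claude

*Autonomous unpublished manuscript*

***Abstract*— For a convex cost with $L$-Lipschitz gradient and a solution of norm at most $R$, the Nesterov gradient method has error $O(LR^2/k^2)$ after $k$ steps. Distributed methods now match this rate. For quadratic costs, conjugate gradients do much better whenever the eigenvalues of the Hessian decay. We show that such a gain is available for general convex costs, under a global constraint, and we determine its size. Suppose that the curvature of the sum of the private costs is bounded by a matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and let $L_k=\max_m(e^{-k}\lambda_1\cdots\lambda_m)^{1/m}$. Our algorithm reaches the error $L_kR^2/k^2$ with $O(k)$ gradient evaluations and $O(k)$ transmitted vectors per node. It does not know the matrix, uses no second derivatives, and loses no logarithmic factor. For every spectrum, dimension and accuracy, its number of evaluations is optimal among deterministic algorithms up to absolute constants. In particular, $n$ outlying eigenvalues cost only an additive $O(n\log(1/\epsilon))$ evaluations, and the decay $\lambda_j=O(j^{-\alpha})$ gives the rate $O(1/k^{2+\alpha})$. The price is a centroid computation in each iteration.**

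## I. Introduction

The Nesterov gradient method [2], [3] describes a smooth convex cost by one number, the Lipschitz constant $L$ of its gradient. Jakovetić, Moura and Xavier [1] brought the method to networks in which $N$ nodes minimize $f=\sum_if_i$ over a common set $\mathcal Y$. They asked how much faster a distributed gradient algorithm can become without more communication per iteration, and they reduced the convergence time from $O(1/\epsilon^2)$ to $O(1/\epsilon)$. Later work reached the centralized order $O(R\sqrt{L/\epsilon})$, first nearly [4] and then exactly, e.g., [7]. This order is optimal in terms of $L$ [3], [5], [6].

The costs behind these lower bounds have curvature of order $L$ in as many directions as there are iterations. The logistic loss on which [1] is tested has more structure. Its Hessian is everywhere below one fixed matrix, a multiple of the second moment matrix of the data, whose eigenvalues may decay quickly. No node knows this matrix. Moreover, the Hessian can be far below it, so the usual analysis of preconditioning gives no gain.

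In this paper, we find the best convergence time that a matrix bound $M$ on the curvature permits. For $M\succeq0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, define

$$L_k=L_k(M):=\max_{1\le m\le d}\left(e^{-k}\lambda_1\cdots\lambda_m\right)^{1/m},\qquad k_0(\epsilon):=\min\left\{k\in\{1,2,\dots\}:\ \frac{L_kR^2}{k^2}\le\epsilon\right\}.\tag{1}$$

We prove that $\Theta(k_0(\epsilon))$ gradient evaluations are necessary and sufficient for deterministic algorithms. One algorithm attains this for all $M$ simultaneously. Since $L_k\le\lambda_1$, its bound is never worse in order than Nesterov's. The new content lies in the optimization method and the matching bound on evaluations, and it applies already to $N=1$. The network is used only to add up values and gradients.

We now compare with the closest work. For quadratics, the effect of outlying eigenvalues on conjugate gradients is classical [8]. Liu et al. [9] obtain $\tilde O(\min_n\{n+\sqrt{\lambda_n/\mu}\})$ gradients for $\mu$-strongly convex quadratics. For other convex costs they require a Lipschitz Hessian, and a pointwise bound on its trace then gives $\tilde O(\epsilon^{-3/7})$. We require a fixed matrix bound instead, and a bound on its trace gives $O(\epsilon^{-1/3})$. The quasi-Newton method in [10] also requires a Lipschitz Hessian, and it improves on $1/k^2$ only after about $d$ iterations.

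Exponents $1/3$ and $2/3$ are known for finite sums with access to individual summands [11], and for matrix games with access to matrix–vector products [12]. For problems with a known low-dimensional block, [13] nests an accelerated method inside a cutting plane method, so that the two complexities multiply. Here they add, and the block need not be known. To our knowledge, the rate (1) is new.

Our algorithm borrows from the center of gravity method [17], accelerated level methods [18], and Shor's space dilation along gradient differences [19]. Charging failed steps to progress in learning a matrix is also the principle of [10], [12]. Our lower bound combines the resisting oracles of [14] with smoothing of a maximum, as in [15]. A smooth construction on nested cubes appears in [16], which studies oracle complexity across dimensions. The expression for $\sqrt{L_k}$ is familiar from the entropy numbers of diagonal operators [22].

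Section II gives the models and the algorithm. Section III proves the upper and lower bounds. Section IV specializes them to linear classifiers, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A=(u^\top Au)^{1/2}$, $(a)_+=\max\{a,0\}$, and $\ln_+a=\ln\max\{a,1\}$. The length of an interval $J$ is $|J|$. The tangent of $f$ at $y$ is $\ell_y(u)=f(y)+\nabla f(y)^\top(u-y)$. Eigenvalues are in decreasing order, and $\lambda_{d+1}:=0$.

## II. Nesterov-like Algorithm with Cuts and Dilations

### A. Optimization and network models

**Optimization model.** The nodes solve

$$\text{minimize }\ f(x):=\sum_{i=1}^Nf_i(x)\quad\text{subject to }\ x\in\mathcal Y.\tag{2}$$

Only node $i$ has access to $f_i$. An *evaluation* at node $i$ returns $f_i(x)$ and $\nabla f_i(x)$ at a chosen point $x$.

*Assumption 1.* (a) Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has a Lipschitz continuous gradient.

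(b) The set $\mathcal Y$ is nonempty, closed and convex, and $\|x\|\le R$ on $\mathcal Y$. All nodes know $\mathcal Y$ and $R$.

An unbounded constraint set can be intersected with any ball that contains a solution. We fix a solution $x^\star$ and let $f^\star=f(x^\star)$.

We call $M\succeq0$ a *curvature bound* for $f$ if

$$f(u)\le\ell_y(u)+\tfrac12(u-y)^\top M(u-y)\qquad\text{for all }u,y\in\mathbb R^d.\tag{3}$$

For twice differentiable $f$, this means $\nabla^2f\preceq M$ everywhere. Under Assumption 1, a multiple of the identity is always a curvature bound.

For $\lambda>0$, taking logarithms in (1) gives

$$L_k\le\lambda\iff\sum_{j=1}^d\ln_+(\lambda_j/\lambda)\le k.\tag{4}$$

**Communication model.** Neighbors exchange messages in synchronous rounds.

*Assumption 2.* The network is a fixed, connected, undirected graph of diameter $\mathrm{Diam}$, with a given breadth-first spanning tree.

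To *evaluate $f$* at a point known to all nodes, each node makes one evaluation. The results are added along the tree, and the root sends the totals back, as in [6]. This takes at most $2\,\mathrm{Diam}$ rounds, and each node broadcasts at most two messages of $d+1$ numbers. All nodes run the algorithm below with the same tie-breaking rules, so their states always agree.

### B. The algorithm

The input is the accuracy $\epsilon>0$. The algorithm performs *runs* with parameter $k=1,2,4,\dots$. A run maintains a point $x\in\mathcal Y$, a matrix $A\succ0$, and an unnormalized log-concave density $\pi(u,r)$ on $\mathbb R^d\times\mathbb R$.

**Initialization.** Evaluate $f$ at some $y_0\in\mathcal Y$. Let $x$ minimize $\ell_{y_0}$ over $\mathcal Y$, and evaluate $f$ at $x$. Set

$$J=[\ell_{y_0}(x),\ f(x)+\epsilon/2],\qquad A=A_0:=(k/R^2)\,I.$$

Let $\pi$ be the product of the Gaussian density $\mathcal N(0,(4A_0)^{-1})$ in $u$ and the uniform probability density on $J$ in $r$. The interval $J$ stays fixed during the run.

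**Iteration.** Let $(z,c)$ be the centroid of $\pi$, and let $\mathcal E=\{u:\|u-z\|_A\le1\}$.

If a convex set $K$ is disjoint from $\mathcal E\times\{c\}$, the separation theorem gives $(h,\eta)\ne0$ with

$$h^\top(u-z)+\eta(r-c)\le-\|h\|_{A^{-1}}\qquad\text{for all }(u,r)\in K.\tag{5}$$

To *cut with $K$* means to multiply $\pi$ by the indicator of the half-space $h^\top(u-z)+\eta(r-c)\le0$. An iteration proceeds as follows.

1. If $K=\mathcal Y\times(-\infty,f(x)-\epsilon/2]$ is disjoint from $\mathcal E\times\{c\}$, cut with $K$ and end the iteration.

2. Otherwise, choose $\tilde z\in\mathcal E\cap\mathcal Y$ and set
$$\delta=f(x)-c\ \ge\frac\epsilon2,\qquad\theta=\min\left\{1,\frac{\delta}{24k\epsilon}\right\},\qquad y=(1-\theta)x+\theta\tilde z.\tag{6}$$
Evaluate $f$ at $y$. If $K=\{(u,r):u\in\mathcal Y,\ \ell_y(u)\le r\}$ is disjoint from $\mathcal E\times\{c\}$, cut with $K$ and end the iteration.

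3. Otherwise, choose $z'\in\mathcal E\cap\mathcal Y$ with $\ell_y(z')\le c$, and evaluate $f$ at $x'=(1-\theta)x+\theta z'$. If $f(x')\le f(x)-\theta\delta/2$, make a *descent step*:
$$x\leftarrow x',\qquad\pi(u,r)\leftarrow\pi(u,r)\exp\left(-\left(1+\frac{r-c}{\delta}\right)_+\right).\tag{7}$$
If not, make a *dilation*:
$$A\leftarrow A+\frac{ww^\top}{\|w\|_{A^{-1}}^2},\qquad w=\nabla f(x')-\nabla f(y).\tag{8}$$

**Stopping.** A run lasts $4000k$ iterations. The algorithm stops and returns $x$ if, at the end of the run,

$$\det A\le e^{2k}\det A_0\qquad\text{and}\qquad 2|J|/\epsilon\le e^{3k}.\tag{9}$$

Otherwise it doubles $k$ and starts a new run.

Each iteration uses at most two evaluations, both at feasible points. The updates preserve log-concavity of $\pi$. Inequality (11) below shows that $w\neq0$ in (8), and Fact 1 shows that $\pi$ keeps positive mass.

### C. Derivation of the algorithm

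The density $\pi$ represents a guess of the pair $(x^\star,f^\star)$. The points $x,y,x'$ are related as in Nesterov's method, with the centroid in place of the auxiliary sequence. Each iteration tries to move toward the level $c$. If the tangent shows that this level cannot be reached inside $\mathcal E$, the guess is corrected by a cut. If the tangent promises a decrease that does not occur, the step has exposed a direction of large curvature, and a dilation shrinks $\mathcal E$ in that direction.

The ordinary center of gravity method pays for every dimension, because only a small neighborhood of $x^\star$ is sure to survive its cuts. The cuts (5) stay a full half-width of $\mathcal E$ away from $x^\star$. A set of substantial Gaussian measure therefore survives, and the dimension is replaced by $k+\ln(\det A/\det A_0)$.

The factor in (7) avoids a search for $f^\star$, which would cost a logarithm. It moves the guess toward lower levels. If that is the right direction, it acts as a cut. If not, the gap $f(x)-f^\star$ is $O(\delta)$, and the descent step makes enough progress to pay for the mistake.

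## III. Convergence Analysis

Following [5], [6], we call an algorithm a *span algorithm* if every vector that a node evaluates at, sends or returns lies in the span of the gradients it has computed and the vectors it has received. There is no limit on its local computation.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon>0$.*

*(a) There is an absolute constant $C$ such that, for every curvature bound $M$ of $f$, the algorithm stops after at most $Ck_0(\epsilon)$ evaluations per node and $2C\,\mathrm{Diam}\,k_0(\epsilon)$ rounds. Every node returns a point $x\in\mathcal Y$ with $f(x)-f^\star\le\epsilon$.*

*For (b) and (c), fix the network and any $M\succeq0$, and let $\mathcal Y=\{x:\|x\|\le R\}$. Consider an algorithm that returns an $\epsilon$-accurate point whenever $M$ is a curvature bound for $f$.*

*(b) If the algorithm is deterministic, then on some instance some node makes at least $\lfloor(k_0(\epsilon)-1)/17\rfloor$ evaluations. This holds even if $M$ is known, communication is free, and infeasible points may be evaluated.*

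*(c) If it is a span algorithm and $\lambda_nR^2>8\epsilon n^2$, then on some instance it uses at least $(n-1)\,\mathrm{Diam}$ rounds.*

Parts (a) and (b) determine the evaluation complexity for each individual spectrum. Three estimates help to read them:

$$L_k\le\lambda_1e^{-k/d},\qquad L_k\le\left(\frac{\operatorname{tr}M^p}{epk}\right)^{1/p},\qquad k_0(\epsilon)\le1+R\sqrt{\frac{\lambda_{n+1}}\epsilon}+n\ln_+\frac{\lambda_1R^2}{\epsilon}.\tag{10}$$

Here $p>0$ and $0\le n\le d$ are arbitrary. The first estimate is immediate. For the second, the arithmetic–geometric mean inequality gives $(\lambda_1\cdots\lambda_m)^{1/m}\le(\operatorname{tr}M^p/m)^{1/p}$, and $e^{-k/m}m^{-1/p}$ is largest at $m=pk$. The third follows from (4) with $\lambda=\epsilon k^2/R^2$.

Apply the third estimate to the largest $n$ allowed in (c). If $n\ge2$, it shows that the number of rounds in (a) is within a factor $O(\ln(\lambda_1R^2/\epsilon))$ of the bound in (c).

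We use three published results.

*Fact 1 (Grünbaum's inequality for log-concave densities [20]).* A closed half-space containing the centroid of an integrable log-concave density carries at least a fraction $1/e$ of its mass.

*Fact 2 (Šidák [21]).* If $X_1,\dots,X_m$ are centered and jointly Gaussian, then $\mathbb P(|X_j|\le a_j\text{ for all }j)\ge\prod_j\mathbb P(|X_j|\le a_j)$.

*Fact 3 ([3, Theorem 2.1.5], after a linear change of variables).* If $\bar M\succ0$ is a curvature bound for a convex $f$, and $w=\nabla f(u)-\nabla f(y)$, then $\|w\|^2_{\bar M^{-1}}\le w^\top(u-y)$.

*Proof of Theorem 1(a).* We first show that every run with $k\ge k_0(\epsilon)$ passes the test (9). We then show that every run that passes the test is $\epsilon$-accurate.

**Counting the dilations.** Consider a dilation, and let $s=x'-y=\theta(z'-\tilde z)$, so that $\|s\|_A\le2\theta$. Since $\ell_y$ is affine and lies below $f$,

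$$\ell_y(x')\le(1-\theta)f(x)+\theta c=f(x)-\theta\delta.$$

The descent condition failed, and convexity gives $f(x')-f(y)\le\nabla f(x')^\top s$. Therefore

$$\frac{\theta\delta}2<f(x')-\ell_y(x')\le w^\top s\le2\theta\|w\|_{A^{-1}},\qquad\text{so}\qquad\|w\|_{A^{-1}}>\frac\delta4.\tag{11}$$

Let $k\ge k_0(\epsilon)$ and $\lambda=\epsilon k^2/R^2$. As $L_k/k^2$ is nonincreasing in $k$, we have $L_k\le\lambda$. Obtain $\bar M$ from $M$ by replacing each eigenvalue $\lambda_j$ with $\max\{\lambda_j,\lambda\}$. Then $\bar M$ is a curvature bound, and by (4),

$$\bar M\succeq\lambda I=k\epsilon A_0,\qquad\det\bar M\le e^k\det(k\epsilon A_0).$$

Fact 3, (11) and (6) give

$$\frac{\|w\|_{\bar M^{-1}}^2}{\|w\|_{A^{-1}}^2}\le\frac{2\theta}{\|w\|_{A^{-1}}}\le\frac{8\theta}\delta\le\frac1{3k\epsilon}.\tag{12}$$

Suppose that the run has $n_{\rm d}$ dilations, and write its final matrix as $\bar A=A_0+W$. By (12), $\operatorname{tr}(k\epsilon\bar M^{-1}W)\le n_{\rm d}/3$. Hence

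$$\det(k\epsilon\bar A)\le\det(\bar M+k\epsilon W)\le e^{n_{\rm d}/3}\det\bar M.$$

Each dilation exactly doubles $\det A$, so

$$n_{\rm d}\ln2=\ln\frac{\det\bar A}{\det A_0}\le k+\frac{n_{\rm d}}3.$$

This gives $n_{\rm d}\le3k$, and then the first condition in (9).

For the second condition, (3) and $\|x-y_0\|\le2R$ imply

$$|J|\le2\lambda_1R^2+\epsilon.\tag{13}$$

Since $\lambda_1\le e^kL_k\le e^k\lambda$, we get $2|J|/\epsilon\le4k^2e^k+2\le e^{3k}$.

**Upper bound on the mass.** Now consider any run that passes (9), and suppose that it ends with $f(x)-f^\star>\epsilon$. The gap $\Delta=f(x)-f^\star$ never increases, so $\Delta>\epsilon$ throughout the run. Let there be $n_{\rm c}$ cuts, $n_{\rm s}$ descent steps and $n_{\rm d}$ dilations. By (9), $n_{\rm d}\le2k/\ln2\le3k$.

By Fact 1, a cut leaves at most a fraction $1-1/e\le0.95\,e^{-1/4}$ of the mass of $\pi$. The factor in (7) is at most $1$ everywhere and at most $1/e$ on the half-space $r\ge c$. A descent step therefore leaves at most a fraction $1-e^{-1}+e^{-2}\le e^{-1/4}$. The initial mass is $1$, so at the end

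$$\int\pi\le0.95^{\,n_{\rm c}}\,e^{-(n_{\rm c}+n_{\rm s})/4}.\tag{14}$$

**A set that survives the cuts.** Let $J^\star=[f^\star,f^\star+\epsilon/2]\subset J$. For $r\in J^\star$, the point $(x^\star,r)$ belongs to every set $K$ used in a cut. In step 1 this follows from $\Delta>\epsilon$, and in step 2 from $\ell_y(x^\star)\le f^\star$.

With $\bar A$ the final matrix, define

$$S=\{\xi\in\mathbb R^d:\ |h^\top\xi|\le\|h\|_{\bar A^{-1}}\text{ for the vector }h\text{ of every cut}\}.$$

At all times $A\preceq\bar A$, so $\|h\|_{\bar A^{-1}}\le\|h\|_{A^{-1}}$. By (5), no cut removes a point of $(x^\star+S)\times J^\star$.

Let $\gamma_0=\mathcal N(0,(4A_0)^{-1})$ and $\bar\gamma=\mathcal N(0,(4\bar A)^{-1})$. Since $S=-S$,

$$\gamma_0(x^\star+S)=e^{-2\|x^\star\|_{A_0}^2}\int_S\cosh(4\xi^\top A_0x^\star)\,d\gamma_0(\xi)\ge e^{-2k}\gamma_0(S).$$

Because $\bar A\succeq A_0$, the ratio of the density of $\gamma_0$ to that of $\bar\gamma$ is at least $(\det A_0/\det\bar A)^{1/2}\ge e^{-k}$. Under $\bar\gamma$, the variable $h^\top\xi$ has standard deviation $\|h\|_{\bar A^{-1}}/2$. Each condition defining $S$ thus has probability above $0.95$, and Fact 2 yields

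$$\gamma_0(x^\star+S)\ge e^{-3k}\,0.95^{\,n_{\rm c}}.\tag{15}$$

**The effect of the descent steps.** At a descent step, every $r\in J^\star$ satisfies $r\le f(x)=c+\delta$. The factor in (7) is therefore at least $e^{-2}$ on $J^\star$. It equals $1$ on all of $J^\star$ unless $f^\star+\epsilon/2>c-\delta$. In that case we call the step *costly*.

Before a costly step, $\Delta<2\delta+\epsilon/2\le3\delta$. The step reduces $\Delta$ by at least

$$\frac{\theta\delta}2=\min\left\{\frac\delta2,\frac{\delta^2}{48k\epsilon}\right\}\ge\min\left\{\frac\Delta6,\frac{\Delta^2}{432k\epsilon}\right\}.$$

So it either lowers $\ln\Delta$ by at least $1/6$, or raises $1/\Delta$ by at least $1/(432k\epsilon)$. Throughout the run, $\epsilon<\Delta\le|J|\le e^{3k}\epsilon$. Hence there are at most $18k+432k=450k$ costly steps.

**Comparing the two bounds.** We have $|J^\star|/|J|\ge e^{-3k}$ by (9). Integrating the final density over $(x^\star+S)\times J^\star$ and using (15),

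$$\int\pi\ge e^{-3k}\,0.95^{\,n_{\rm c}}\cdot e^{-3k}\cdot e^{-900k}.$$

With (14), this gives $n_{\rm c}+n_{\rm s}\le3624k$. Then $n_{\rm c}+n_{\rm s}+n_{\rm d}\le3627k$, although the run has $4000k$ iterations. This contradiction proves $f(x)-f^\star\le\epsilon$.

A run uses at most $8000k+2$ evaluations. The last run has $k<2k_0(\epsilon)$, so the parameters of all runs add up to less than $4k_0(\epsilon)$. This proves (a) with $C=32008$. We have not optimized the constants. ∎

*Proof of Theorem 1(b).* We give the whole cost to one node and zero to the others. The algorithm is then a deterministic sequence of evaluations of $f$.

Put $k=k_0(\epsilon)-1$ and $T=\lfloor k/17\rfloor$, and assume $T\ge1$. We construct $f$ so that each of the first $T$ evaluated points has value above $f^\star+\epsilon$. This suffices, because the returned point can be treated as one more evaluation.

**Scales.** Let $\lambda=\epsilon k^2/R^2$. By minimality of $k_0(\epsilon)$ and (4), $\sum_j\ln_+(\lambda_j/\lambda)>k$. Since $\ln256<17$, there are integers $b_j$ with

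$$0\le b_j\le\left\lceil\frac{\ln_+(\lambda_j/\lambda)}{\ln256}\right\rceil,\qquad\sum_jb_j=T.$$

Work in an eigenbasis of $M$, and keep only the coordinates with $b_j\ge1$. There are at most $T$ of them, and each satisfies $256^{\,b_j-1}\le\lambda_j/\lambda$. Use the variables $v_j=\sqrt{\lambda_j}\,x_j$. For $l\ge0$, set

$$a_l=16^l\,R\sqrt{\frac\lambda{2T}},\qquad g_l=\frac{a_l}{16T}.$$

A *term of level $l$* on coordinate $j$ is a function $g_l(|v_j-m|-\rho)$ with $a_l/2\le\rho\le3a_l/4$. We call $m$ its center.

For a finite convex function $\Phi$, let

$$\hat\Phi(v)=\min_u\left\{\Phi(u)+\tfrac12\|u-v\|^2\right\},$$

and let $\operatorname{prox}_\Phi(v)$ be the minimizer. We use the standard properties of this Moreau envelope. It is convex, and its gradient $v-\operatorname{prox}_\Phi(v)$ is $1$-Lipschitz. The map $\operatorname{prox}_\Phi$ is $1$-Lipschitz, and $u=\operatorname{prox}_\Phi(v)$ exactly when $v-u\in\partial\Phi(u)$. In particular, $x\mapsto\hat\Phi(v(x))$ has curvature bound $M$.

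**The resisting oracle.** Start with one term on each coordinate $j$, of level $b_j$, center $0$, and $\rho=a_{b_j}/2$. Let $\Phi_0$ be their maximum. The level and the center $m_j$ of a coordinate are always those of its newest term. Each evaluation lowers the level of one coordinate by one, so there is room for exactly $T$ evaluations.

Let $v^t$ be the $t$-th evaluated point. Let $l+1\ge1$ be the highest current level, and $U$ the set of coordinates at that level. Put

$$\rho_t=\frac{a_l}2+4tg_l\le\frac{3a_l}4,\qquad\Psi(v)=g_l\left(\max_{i\in U}|v_i-m_i|+a_l-\rho_t\right),\qquad q=\operatorname{prox}_{\max\{\Phi_{t-1},\Psi\}}(v^t).$$

Choose $j\in U$ and $\sigma\in\{-1,1\}$ with $\sigma(q_j-m_j)=\max_{i\in U}|q_i-m_i|$. Add the term

$$\phi_t(v)=g_l\left(|v_j-(m_j-\sigma a_l)|-\rho_t\right),\qquad\Phi_t=\max\{\Phi_{t-1},\phi_t\}.$$

Answer the evaluation with the value and gradient of $x\mapsto\hat\Phi_t(v(x))$. Let $u^t=\operatorname{prox}_{\Phi_t}(v^t)$.

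The functions $\phi_t$ and $\Psi$ are $g_l$-Lipschitz, and they agree at $q$. By the subdifferential rule for a maximum,

$$v^t-q=(1-\beta)\zeta+\beta\zeta',\qquad\zeta\in\partial\Phi_{t-1}(q),\quad\zeta'\in\partial\Psi(q),\quad\beta\in[0,1],$$

where only functions that attain the maximum at $q$ have positive weight. Replacing $\zeta'$ with a subgradient of $\phi_t$ at $q$ gives an element of $\partial\Phi_t(q)$ within distance $2g_l$ of $v^t-q$. Thus $q$ is the image under $\operatorname{prox}_{\Phi_t}$ of a point within $2g_l$ of $v^t$, and $\|u^t-q\|\le2g_l$. Consequently,

$$\Phi_t(u^t)\ge\Psi(q)-2g_l^2\ge\frac{g_la_l}4-2g_l^2\ge\frac{g_la_l}8.\tag{16}$$

**Consistency of the answers.** We claim that every term $\psi$ added after step $t$ satisfies $\psi(u^t)\le\Phi_t(u^t)$. All such terms have level at most $l$. We argue by induction in the order in which they are added.

If $\psi$ has level $l$, it lies on a coordinate in $U\setminus\{j\}$, and its offset is at least $\rho_t+4g_l$. Hence $\psi\le\Psi-4g_l^2$, and

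$$\psi(u^t)\le\Psi(q)-2g_l^2\le\Phi_t(u^t).$$

If $\psi$ has level $l'<l$, let $\phi$ be the preceding term on the same coordinate. It has level $l'+1$, its offset is at most $12a_{l'}$, and the two centers differ by $a_{l'}$. Therefore

$$\psi\le\frac\phi{16}+13g_{l'}a_{l'}\le\frac\phi{16}+\frac{g_la_l}{16}.$$

We have $\phi(u^t)\le\Phi_t(u^t)$, by the definition of $\Phi_t$ or by induction. With (16), this gives $\psi(u^t)\le(\frac1{16}+\frac12)\Phi_t(u^t)\le\Phi_t(u^t)$. The claim follows.

So $\Phi_T\ge\Phi_t$, with equality at $u^t$. Hence $u^t=\operatorname{prox}_{\Phi_T}(v^t)$, and $\hat\Phi_T$ and $\hat\Phi_t$ have the same value and gradient at $v^t$. All answers are therefore correct for $f(x):=\hat\Phi_T(v(x))$.

**The remaining gap.** Let $m$ be the vector of final centers. A term of level $l$ on coordinate $j$ has its center within $\sum_{l'<l}a_{l'}\le a_l/15$ of $m_j$. Thus $\hat\Phi_T(m)\le\Phi_T(m)\le0$. Also $|m_j|\le\frac{16}{15}a_{b_j-1}$, which gives $m_j^2/\lambda_j\le R^2/T$. So $m$ corresponds to a feasible point, and $f^\star\le0$.

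By (16), the value at every evaluated point is at least

$$\frac{g_0a_0}8=\frac{\lambda R^2}{256T^2}=\frac{\epsilon k^2}{256T^2}>\epsilon.\qquad∎$$

*Proof of Theorem 1(c).* We place the split chain of [5], [6] in the top $n$ eigendirections of $M$. With the constant $x_0:=R/\sqrt n$, let

$$f(x)=\frac{\lambda_n}8\sum_{j=1}^n(x_j-x_{j-1})^2.$$

Its Hessian is at most $\lambda_nI$ on these directions and zero on the others, so $M$ is a curvature bound. Also $f^\star=0$.

Give the odd summands to one node and the even summands to a node at distance $\mathrm{Diam}$ from it. In a span algorithm, coordinate $j\ge2$ first becomes nonzero at the owner of summand $j$, and only after that node holds a vector whose coordinate $j-1$ is nonzero. Hence $x_n=0$ in all vectors until $(n-1)\,\mathrm{Diam}$ rounds have passed. For such $x$, the Cauchy–Schwarz inequality gives $f(x)\ge\lambda_nR^2/(8n^2)>\epsilon$. ∎

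*Remark 1 (strongly convex costs).* Suppose that $f$ is $\mu$-strongly convex, with $\mu$ known. The accuracy $\epsilon=\mu R^2/8$ then gives $\|x-x^\star\|\le R/2$, and we can restart on the ball of radius $R/2$ around $x$. Each such halving costs $O(k)$ evaluations, where $k$ is the least positive integer with $L_k\le\mu k^2/8$. By (10), this is

$$O\left(\min_n\left\{1+n\ln(8\lambda_1/\mu)+\sqrt{\lambda_{n+1}/\mu}\right\}\right).$$

Up to logarithms, the bound of [9] for quadratics therefore holds for all strongly convex costs with curvature bound $M$.

*Remark 2 (nonsmooth costs).* The same algorithm can be run with subgradients. Suppose that $ww^\top\preceq Q$ for every difference $w$ of two subgradients of $f$. The proof of (a) used smoothness only to obtain (12) and (13), and both hold with $M=192kQ/\epsilon$.

Indeed, $\|w\|^2_{\bar M^{-1}}\le\epsilon/(192k)$, while (11) gives $\|w\|_{A^{-1}}>\epsilon/8$. This yields the final bound in (12). Also,

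$$|J|\le2R\sqrt{\epsilon\lambda_1/(192k)}+\epsilon/2\le2\lambda_1R^2+\epsilon.$$

Hence $O(k)$ evaluations suffice whenever $192L_k(Q)R^2\le k\epsilon^2$.

## IV. Example: Learning a Linear Classifier

We work out the guarantees for the learning problem of [1]. We report no simulations. Node $i$ holds feature vectors $a_{ij}$, with the intercept included as a coordinate, and labels $b_{ij}\in\{-1,1\}$.

**Setup.** The private costs and a curvature bound for their sum are

$$f_i(x)=\sum_j\ln\left(1+e^{-b_{ij}a_{ij}^\top x}\right),\qquad M=\frac14\sum_{i,j}a_{ij}a_{ij}^\top.$$

The matrix $M$ appears only in the analysis. The nodes transmit sums of values and gradients.

**Results.** Let $\tau=\operatorname{tr}M=\frac14\sum_{i,j}\|a_{ij}\|^2$. For arbitrary data, (10) with $p=1$ gives $O(1+(\tau R^2/\epsilon)^{1/3})$ evaluations per node, in every dimension. The corresponding orders are $1/\epsilon$ in [1] and $1/\sqrt\epsilon$ for accelerated gradient tracking [7].

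Decay of the spectrum gives more. If $\lambda_j\le Lj^{-\alpha}$ with $\alpha>0$, then $m!\ge(m/e)^m$ implies

$$L_k\le L\sup_{m>0}e^{-k/m}(e/m)^\alpha=L(\alpha/k)^\alpha,\qquad k_0(\epsilon)\le\left\lceil\left(\frac{\alpha^\alpha LR^2}{\epsilon}\right)^{1/(2+\alpha)}\right\rceil.$$

When $\lambda_j=Lj^{-\alpha}$ and $d$ is at least of this order, Theorem 1(c) matches the number of rounds as well, up to a constant depending on $\alpha$. If the data have rank $n$, then $L_k\le\lambda_1e^{-k/n}$, and the complexity is logarithmic in $1/\epsilon$ without strong convexity.

Finally, consider the hinge loss, and let $G=\sum_{i,j}\|a_{ij}\|$. A difference of subgradients has the form $\sum_{i,j}\beta_{ij}a_{ij}$ with $|\beta_{ij}|\le1$. By the Cauchy–Schwarz inequality, Remark 2 applies with

$$Q=G\sum_{i,j}\frac{a_{ij}a_{ij}^\top}{\|a_{ij}\|},\qquad\operatorname{tr}Q=G^2.$$

It gives $O(1+GR/\epsilon)$ evaluations. For linear classifiers, the order $1/\epsilon$ of [1] is thus attainable from values and subgradients, with no smoothness at all.

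## V. Conclusion

We determined how many gradient evaluations a deterministic algorithm needs to minimize a convex sum whose curvature is bounded by a given matrix. The answer is Nesterov's bound with $L$ replaced by $L_k=\max_m(e^{-k}\lambda_1\cdots\lambda_m)^{1/m}$. A single algorithm attains it for every matrix, under any compact convex constraint, with a constant number of broadcasts per node and iteration.

The theorem counts evaluations and messages. Unlike the method of [1], ours uses exact sums over a spanning tree, has large constants, and needs the centroid of a log-concave density in every iteration. We leave open whether inexpensive updates can attain the same rate, and whether the bound in Theorem 1(b) extends to randomized algorithms.
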